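# The diameter of multi-index assignment polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vertices of the $(k,s)$ assignment polytope of order $n$ are the orthogonal arrays of index one with $k$ columns, $n$ symbols and strength $s$. Balinski and Russakoff showed that its diameter is at most two when $(k,s)=(2,1)$. We prove the same bound for every non-empty polytope with $k\ge s+2$, at every order, and for all but finitely many of those with $k=s+1$. For $k\ge s+2$ the graph is in fact nearly complete: each vertex is equal or adjacent to all but a fraction $O(\log n/n)$ of the vertices, uniformly in $k$ and $s$.

## 1 Introduction

Magos, Mourtos and Appa [13] placed the axial and planar assignment problems in a single family, the $(k,s)$ assignment problems, and proposed studying their polytopes $P_I^{(k,s)}$ together. The family includes the polytopes of permutations, Latin squares, Latin hypercubes and sets of mutually orthogonal Latin squares (*MOLS*). Their dimension and facets have been studied in [1, 3, 5, 13], and recently by Lee [12].

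Much less is known about their edges. Balinski and Russakoff [4] proved that $P_I^{(2,1)}$ has diameter at most two. Padberg and Rao [15] found other polytopes with this property, including that of the asymmetric travelling salesman problem. These proofs construct a common neighbour of two solutions by splicing cycles. For $s\ge2$ there is no comparable freedom to modify a solution, and often it is not known whether one exists. The general bounds for set partitioning polytopes [2] and for $0$–$1$ polytopes [14] give diameters $O(n^s)$ and $O(n^k)$, respectively. We know of no earlier bound independent of $n$ for any $s\ge2$.

This paper extends the theorem of [4] to the whole family, apart from finitely many cases. **A non-empty $P_I^{(k,s)}$ has diameter at most two whenever $k\ge s+2$, and for all but finitely many pairs $(k,n)$ when $k=s+1$** (Theorem 5.4). The first case covers every polytope of two or more MOLS.

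The common neighbour usually comes from the interchange operator of [13]. Take any two solutions and permute the values of each index of the second at random. We bound the probability that the result is neither equal nor adjacent to the first.

- For $k\ge s+2$, it is below $0.48$ at every order, and is $O(\log n/n)$ uniformly in $k$ and $s$ (Theorem 3.2).
- For $k=s+1$ and fixed $s\ge2$, it is at most $2^{-s}+O(1/n)$ (Theorem 5.1).
- For $k=s+1$ and fixed $n$, it tends to zero as $k$ grows (Theorem 5.3).

The two-index polytope is therefore atypical: a vertex of $P_I^{(2,1)}$ is adjacent to only about $e/n$ of the others.

For $s=1$ and $k\ge3$, our estimate is essentially the classical computation of the probability that random permutations generate a transitive group (see Dixon [7]). To pass to larger $s$, we count components with the identity behind Knuth's estimator for search trees [9]. Section 4 also uses a fingerprint argument in the manner of Kleitman and Winston [8]. Theorem 5.2 uses the Latin squares of high girth constructed in [11].

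Section 2 describes adjacency and develops the counting method. Section 3 treats $k\ge s+2$. Sections 4 and 5 treat Latin squares and Latin hypercubes.

### 1.1 Definitions and notation

Let $1\le s<k$, $n\ge2$ and $[n]=\{1,\dots,n\}$. Elements of $[n]^k$ are called *tuples*. A *solution* is a set $X\subseteq[n]^k$ that projects bijectively onto $[n]^s$ on every set of $s$ coordinates. Thus $|X|=n^s$. Two tuples *conflict* if they agree in at least $s$ coordinates.

An *isotopy* $\gamma=(\gamma_1,\dots,\gamma_k)$ applies a permutation of $[n]$ to each coordinate. It is a product of interchanges and maps solutions to solutions. Throughout, the $\gamma_j$ are independent and uniformly random. A *pair* of $\gamma_j$ is a statement $\gamma_j(a')=a$.

For $J\subseteq[k]$, the *slice* $(J,u)$ consists of the tuples that agree with $u$ outside $J$. It is a *line* if $|J|=k-s+1$, and a *plane* if $|J|=k-s+2$. A solution has $n$ tuples in each line, and these take every value once in each coordinate of $J$.

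### 1.2 Mathematical formulation

The polytope $P_I^{(k,s)}$ is the convex hull of the $0$–$1$ vectors $x$ satisfying
$$\sum\{x_c: c\in[n]^k,\ c_S=a\}=1\qquad(S\subseteq[k],\ |S|=s,\ a\in[n]^S).\tag{1.1}$$
We identify its vertices with the solutions. For solutions $X$ and $Z$, put
$$\delta(X,Z)=\Pr(\gamma Z\text{ is neither equal nor adjacent to }X).$$
If $\delta(X,Z)$ and $\delta(Y,Z)$ are both below $1/2$, then some $\gamma Z$ is within distance one of both $X$ and $Y$. Hence $X$ and $Y$ are at distance at most two.

## 2 Adjacency and related structures

### 2.1 General concepts

Let $\Gamma(X,Z)$ be the bipartite graph on disjoint copies of $X$ and $Z$ in which conflicting tuples are joined. A tuple of $X\cap Z$ is called *trivial*, and its two copies form a *trivial component*. The two parts of any component cover the same constraints (1.1). They therefore have the same cardinality, which we call the *size* of the component.

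The following is a case of the adjacency criterion of Balas and Padberg [2].

**Lemma 2.1.** *Solutions $X$ and $Z$ are equal or adjacent if and only if $\Gamma(X,Z)$ has at most one non-trivial component.*

*Proof.* Consider the face on which $x_c=0$ for all $c\notin X\cup Z$. There (1.1) says that $x_c=1$ for trivial tuples, and that $x_c+x_w=1$ for every edge $cw$ of a non-trivial component. So the face is a cube with one dimension for each non-trivial component, and $X$ and $Z$ are opposite vertices of it. □

Let $A$ be the $X$-part of a non-trivial component. For $c\in A$, let $N_j(c)$ be the number of values taken in coordinate $j$ by the tuples of $A$ that agree with $c$ in coordinates $1,\dots,j-1$. For a line $(J,c)$, let $\ell_J(c)$ be the size of the component of $c$ in the subgraph induced on that line. The $X$-tuples of a line have distinct entries in each coordinate of $J$, so
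$$N_j(c)\ge\ell_J(c)\qquad\text{when }j=\min J.\tag{2.1}$$

**Lemma 2.2.** $\displaystyle\sum_{c\in A}\prod_{j=1}^sN_j(c)^{-1}=1$.

*Proof.* Select a member of $A$ by choosing its first $s$ entries in turn, each uniformly among the values still possible. The product is the probability of selecting $c$. □

The same identity holds if the next coordinate is chosen according to the entries already selected.

### 2.2 Random isotopies

We regard $\Gamma(X,\gamma Z)$ as a random graph on the fixed sets $X$ and $Z$. Within a line $(J,u)$, it is the union of $|J|$ perfect matchings. *Matching $j$* joins $c$ to $w$ when $c_j=\gamma_j(w_j)$.

Condition on $u'=\gamma^{-1}u$. The permutations remain independent, each with one prescribed pair. The members of $Z$ that are mapped into any given slice through $u$ are now known. In every line through $u$, matching $j$ depends only on $\gamma_j$, and is uniform subject to one prescribed edge.

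Now fix $\gamma_i$ as well, where $i,j\in J$ are distinct. Following matching $j$ and returning along matching $i$ gives a permutation $\pi$ of the $X$-tuples of the line. It is uniform subject to one prescribed value $\pi(a)$, where $a$ is the $X$-tuple of the line with $a_j=u_j$.

**Lemma 2.3.** *If $\pi(a)\ne a$, then the cycle through $a$*

1. *has length uniformly distributed on $\{2,\dots,n\}$;*
2. *contains a given tuple other than $a$ and $\pi(a)$ with probability $1/2$;*
3. *lies in a given set of $b$ tuples with probability at most $1/(n-b+1)$.*

*Proof.* List the $n-1$ tuples other than $\pi(a)$ in random order. The cycle can be generated by continuing from $\pi(a)$ along this list until $a$ appears. All three statements follow. □

## 3 The polytopes with $k\ge s+2$

We first examine a single line. Take three independent perfect matchings between two $n$-sets, each uniform subject to one prescribed edge at a common vertex $c$. Suppose that the prescribed edges have $\nu\in\{2,3\}$ distinct other ends. Let $p_\nu(n,b)$ be the probability that the component of $c$ has size $b$.

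The two parts of this component can be chosen in $\binom{n-1}{b-1}\binom{n-\nu}{b-\nu}$ ways. Each matching joins one part to the other with probability $\binom{n-1}{b-1}^{-1}$. Therefore
$$p_\nu(n,b)=\binom{n-\nu}{b-\nu}\binom{n-1}{b-1}^{-2}p_\nu(b,b)\qquad(\nu\le b<n).\tag{3.1}$$
Together with $\sum_bp_\nu(n,b)=1$, this determines all these numbers.

The distribution is unchanged if we condition on one of the three matchings. Indeed, the permutations of the part containing $c$ that fix $c$ act transitively on the choices for that matching. They preserve the distribution of the other two matchings and the size of the component.

For $n\ge3$, define
$$h_n=\frac n{n-1}\sum_{b=2}^n\frac1b,\qquad \alpha_n=\sum_b\Big(\frac{n^2}{b^2}-1\Big)p_3(n,b),\qquad \beta_n=(1+h_n)\sum_b\Big(\frac nb-1\Big)p_2(n,b),$$
and let $\mu_n>0$ be given by $\mu_n^2=(1+\alpha_n)^{n-2}(1+\max\{\alpha_n,\beta_n\})$.

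**Lemma 3.1.** *We have $\mu_n<1.48$ for all $n\ge3$, and $\mu_n=1+O(\log n/n)$.*

*Proof.* For $n\le13$, recursion (3.1) gives the following upper bounds. Note that $1.48^2>2.19$.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\alpha_n$ | 0 | .087 | .112 | .109 | .095 | .079 | .063 | .050 | .040 | .032 | .026 |
| $\beta_n$ | .282 | .408 | .441 | .426 | .390 | .347 | .306 | .270 | .240 | .215 | .194 |
| $\mu_n^2$ | 1.29 | 1.67 | 1.99 | 2.16 | 2.19 | 2.13 | 2.01 | 1.88 | 1.77 | 1.67 | 1.59 |

Let $n\ge14$. By (3.1), $p_\nu(n,b)\le(b/n)^{\nu-1}\binom{n-1}{b-1}^{-1}$. Also
$$\sigma:=\sum_{b=3}^{n-2}\binom{n-1}{b-1}^{-1}\le\frac2{\binom{n-1}2}+\frac2{\binom{n-1}3}+\frac{n-8}{\binom{n-1}4}\le\frac{20}{3(n-1)(n-2)}.$$
In the range $3\le b\le n-2$, pair the term $b$ with the term $n+1-b$. Treat $b=n-1$ separately, and use $p_2(n,2)=(n-1)^{-2}$. This gives
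$$\alpha_n\le\frac{3\sigma}4+\frac2{n(n-1)}\le\frac7{(n-1)(n-2)},$$
$$\frac{\beta_n}{1+h_n}\le\frac1{2(n-1)}+\frac\sigma2+\frac1{n(n-1)}\le\frac1{n-1}.$$
Hence
$$\mu_n^2\le e^{7/(n-1)}\Big(1+\frac{1+h_n}{n-1}\Big).$$
The right-hand side decreases with $n$, because $h_n/n$ is the mean of $1/2,\dots,1/n$. It is below $2.17$ at $n=14$, and it is $1+O(\log n/n)$. □

**Theorem 3.2.** *Let $k\ge s+2$. Any two solutions satisfy $\delta(X,Z)<0.48$. Moreover, $\delta(X,Z)=O(\log n/n)$ with an absolute constant.*

*Proof.* Projecting a solution onto $s+2$ coordinates gives a solution whose tuples differ pairwise in at least three places. The Hamming balls of radius one around them are disjoint. So $1+(s+2)(n-1)\le n^2$, that is, $s\le n-1$. If $n=2$, then $s=1$ and there is room for only one non-trivial component. Assume $n\ge3$.

Fix $c\in X$ and condition on a value $c'=\gamma^{-1}c$ outside $Z$. We claim that
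$$\mathbb E\prod_{j=1}^s\frac n{N_j(c)}\le\mu_n.\tag{3.2}$$

The member of $Z$ that agrees with $c'$ on $[s]$ differs from it in some later coordinate. Retain $[s]$, that coordinate and one more. The projection of $c'$ lies outside the projection of $Z$. Every conflict after projection was a conflict before it, so projection cannot increase $N_j(c)$. It therefore suffices to prove (3.2) for $k=s+2$.

At most one member of $Z$ differs from $c'$ in exactly one coordinate. Let $i$ be that coordinate, or let $i=k$ if there is no such member. Suppose that two matchings of a line through $c$ give $c$ the same neighbour. That neighbour differs from $c'$ only in the third coordinate of the line, which must be $i$. Consequently, lines with $i\notin J$ have $\nu=3$. In lines with $i\in J$, the neighbour given by matching $i$ differs from the other two.

Let $j_1<\dots<j_s<p$ be the coordinates other than $i$. Put
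$$J_t=\{j_t,j_{t+1},p\}\quad(1\le t<s),\qquad J_s=\{i,j_s,p\},\qquad Y_t=n/\ell_{J_t}(c).$$
The minima of these $s$ sets are $1,\dots,s$ in some order. By (2.1), it suffices to bound $\mathbb E\,Y_1\cdots Y_s$.

Condition also on $\gamma_p$. This leaves the distribution of each $Y_t$ unchanged, so $\mathbb EY_t^2=1+\alpha_n$ for $t<s$. Only $Y_s$ depends on $\gamma_i$, so we may replace $Y_s$ by its average $f$ over $\gamma_i$. Lemma 2.3(1), applied to matchings $p$ and $i$, shows that $1\le f\le h_n$. If the last line has $\nu=2$, then
$$\mathbb Ef^2\le1+(1+h_n)\,\mathbb E(f-1)=1+\beta_n.$$
If it has $\nu=3$, then $\mathbb Ef^2\le\mathbb EY_s^2=1+\alpha_n$.

In the list $Y_1,\dots,Y_{s-1},f$, the terms in odd positions depend on disjoint sets of the remaining permutations, and so are independent. The same holds for the even positions. The Cauchy–Schwarz inequality gives
$$(\mathbb E\,Y_1\cdots Y_{s-1}f)^2\le(1+\alpha_n)^{s-1}(1+\max\{\alpha_n,\beta_n\})\le\mu_n^2.$$
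This proves (3.2).

Return to the original $k$ and remove the conditioning. Let $\kappa$ be the number of non-trivial components, and let $\theta=1-n^{s-k}=\Pr(c\notin\gamma Z)$. Lemma 2.2 and (3.2) give $\mathbb E\kappa\le\theta\mu_n$, while $\Pr(\kappa\ge1)\ge\theta$. By Lemma 2.1,
$$\delta(X,Z)=\Pr(\kappa\ge2)\le\mathbb E\kappa-\Pr(\kappa\ge1)\le\mu_n-1.$$
Lemma 3.1 completes the proof. □

**Corollary 3.3.** *For $k\ge s+2$, a non-empty $P_I^{(k,s)}$ has diameter at most two. Each vertex is equal or adjacent to more than $52\%$ of the vertices, and to all but a fraction $O(\log n/n)$ of them.*

*Proof.* The first statement follows from Section 1.2. For the second, note that the isotopy classes partition the vertices and that $\gamma Z$ is uniform in the class of $Z$. □

## 4 The Latin square polytope

When $k=s+1$, a line carries only two matchings. Their union splits into *cycles*, whose lengths we measure by the number of $X$-tuples. A trivial tuple counts as a cycle of length one. A typical line has about $\log n$ cycles, so we must also use connections between different lines.

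In this section $(k,s)=(3,2)$. The *sides* of a component are the numbers of values that it uses in the three coordinates. Put $\lambda=\log^2n$. All estimates are uniform in $X$ and $Z$.

**Proposition 4.1.** *For every $C$ there is an integer $g\ge1$ such that, for all large $n$, the following hold with probability at least $1-n^{-C}$:*

*(a) every line has at most $\lambda$ cycles;*

*(b) at most one component of $\Gamma(X,\gamma Z)$ has size greater than $g$.*

*Moreover, for fixed $g$, a given $c\in X$ lies in a component of size at most $g$ having a side of at least three with probability $O(n^{-3})$.*

*Proof.* For a uniform permutation of $[n]$, the mean of $2^{\text{number of cycles}}$ is $n+1$. So (a) fails with probability at most $3n(n+1)2^{-\lambda}$.

For (b), we expose the pairs of the permutations gradually. An entry of a tuple of $X$ or $Z$ is *fresh* if its pair has not been exposed. If a tuple has no fresh entry, all its neighbours are known.

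*Step 1: components with a small side.* Fix $c\in X$, a $b$-set $S$ containing $c_3$, and integers $1\le t_1,t_2\le n/2$. Consider the event that the component of $c$ has all its third entries in $S$ and has first two sides at least $t_1$ and $t_2$. We claim that its probability is at most
$$(2b/n)^{t_1+t_2-1}.\tag{4.1}$$

Expose $\gamma_3$ and the pair of $\gamma_1$ at $c_1$. Search the component from $c$, exposing each fresh entry as it is met. A newly reached tuple has at most one fresh entry. Exposing it identifies the neighbour that shares the first two coordinates. By the Latin property, only $b$ outcomes give that neighbour a permitted third entry. Apply this to the next $t_1-1$ exposures of $\gamma_1$ and the first $t_2$ exposures of $\gamma_2$. Each has at least $n/2$ equally likely outcomes, which proves (4.1).

By symmetry, we may take the smallest side $b$ to be the third. With $t_1=t_2=b\le n/20$, a union bound over $c$ and $S$ gives $O(n^3(4eb/n)^b)$. For a large constant $b_0$, the sum over $b_0\le b\le n/20$ is $o(n^{-C})$.

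A component of size greater than $g$ has largest side greater than $\sqrt g$. For $b<b_0$, take $t_1=\lfloor\sqrt g\rfloor$ and $t_2=1$. The union bound is $O(n^{2+b_0-t_1})$, which is $o(n^{-C})$ for large $g$. We may therefore assume that every component of size greater than $g$ has all sides greater than $n/20$.

For bounded sides $b\le t_2\le t_1$ and a given $c$, there are $O(n^{b-1})$ choices of $S$. So (4.1) gives probability $O(n^{-t_1})$. This proves the last assertion of the proposition.

*Step 2: a long cycle.* Expose only $\gamma_1$ and $\gamma_2$, and then expose pairs of $\gamma_3$ as needed. In a line with $3\in J$, a tuple with a fresh third entry is one end of a path of known edges. Extend the path by exposing pairs of $\gamma_3$. While fewer than $n/2$ pairs are known, each exposure closes the cycle with probability at most $2/n$. In this range, the cycle therefore has length at most $L$ with probability at most $2L/n$.

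Call the lines with $J=\{2,3\}$ *rows*, and those with $J=\{1,3\}$ *columns*. Let $L=n^{0.98}$ and let $T$ be a large constant. Starting from $c$, search along known edges for a tuple with a fresh third entry, and follow its row cycle. Repeat this $T$ times.

Suppose that the component has third side greater than $n/20$ and no row cycle longer than $L$. Then all $T$ searches succeed, since $TL<n/20$, and all $T$ cycles close within $L$ exposures. This has probability at most $(2L/n)^T$. After a union bound over $c$, we may assume that every component of size greater than $g$ contains a row cycle longer than $n^{0.98}$.

*Step 3: a long cycle forces a large component.* Fix a row. Let $N$ count its $X$-tuples whose column cycles have length at most $L'=n^{0.96}$. Sample $T$ of the row's $X$-tuples independently and examine their column cycles in turn, as in Step 2.

If the earlier cycles were short, the next tuple has an already exposed third entry with probability at most $TL'/n$. Otherwise its cycle is short with probability at most $2L'/n$. Hence
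$$\mathbb E(N/n)^T\le\big((T+2)n^{-0.04}\big)^T.$$
For large $T$, Markov's inequality shows that $N\le n^{0.97}$ in every row, except with probability $o(n^{-C})$. A component of size greater than $g$ then has size at least
$$(n^{0.98}-n^{0.97})\,n^{0.96}\ge n^{1.9}.$$

*Step 4: two large components.* Put $\varepsilon=n^{-0.1}$. It remains to exclude a component of size between $\varepsilon n^2$ and $n^2/2$.

Expose only $\gamma_1$ and $\gamma_3$, and set
$$X_a=\{(c_1,c_3):c\in X,\ c_2=a\},\qquad Z_b=\{(\gamma_1w_1,\gamma_3w_3):w\in Z,\ w_2=b\}.$$
These are two partitions of $K_{n,n}$ into perfect matchings. As in (a), we may assume that every $X_a\cup Z_b$ has at most $\lambda$ cycles. In particular, $|X_a\cap Z_b|\le\lambda$.

Both parts of the supposed component project onto the same edge set $F\subseteq K_{n,n}$. Say that a node $v$ *separates* $(a,b)$ if exactly one of the edges of $X_a$ and $Z_b$ at $v$ lies in $F$. No node separates $(\gamma_2b,b)$, because the two edges then come from conflicting tuples.

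Let $d_v$ be the degree of $v$ in $F$. Then
$$\sum_vd_v(n-d_v)\ge|F|(n^2-|F|)/n\ge\varepsilon n^3/2.$$
To see the first inequality, join each $(r,t)\in F$ to each $(r',t')\notin F$ through $(r,t')$. Each such path has a step leaving $F$, and each step serves at most $n$ paths.

A node $v$ separates $2d_v(n-d_v)$ pairs, and there are $2n$ nodes. So at least $\varepsilon n^2/4$ pairs have at least $\varepsilon n/2$ separating nodes each. Call these pairs *heavy*.

For $D\subseteq[n]$, call an edge *visible* if it lies in $X_{\gamma_2b}\cup Z_b$ for some $b\in D$. We claim that, for some $D$ with $|D|\le2n^{0.6}$, every heavy pair has a separating node at which both edges are visible.

Include each index in $D$ independently with probability $\rho=n^{-0.4}$. At a node separating $(a,b)$, the edge of $X_a$ lies in some $Z_{b'}$, and the edge of $Z_b$ lies in some $X_{\gamma_2b''}$. Both are visible if $b',b''\in D$. Each index occurs in this way for at most $4\lambda$ nodes. A heavy pair therefore yields at least $\varepsilon n/(16\lambda)$ disjoint sets $\{b',b''\}$. The probability that $D$ contains none of them is at most
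$$\exp\big(-\rho^2\varepsilon n/(16\lambda)\big)=o(n^{-2}).$$
Since $|D|\le2n^{0.6}$ with probability at least $1/2$, the claim follows.

We now bound the probability, over $\gamma_2$, that such $F$ and $D$ exist. Fix $D$ and expose $\gamma_2$ on it. For $b\in D$, the set $F$ meets $X_{\gamma_2b}\cup Z_b$ in a union of cycles. So there are at most $2^{\lambda|D|}$ possibilities for the visible part of $F$. We need only consider those that visibly separate at least $\varepsilon n^2/4$ pairs. Each of them forbids at least $\varepsilon n^2/8$ pairs for the unexposed part of $\gamma_2$.

At least $\varepsilon n/16$ unexposed values then have at least $\varepsilon n/16$ forbidden images each. Expose $\lfloor\varepsilon n/32\rfloor$ of these values in turn. Each receives a forbidden image with conditional probability at least $\varepsilon/32$. So all forbidden pairs are avoided with probability $\exp(-\Omega(n^{0.8}))$. There are only $\exp(O(n^{0.6}\lambda))$ choices of $D$ and of the visible part of $F$. This proves (b). □

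**Corollary 4.2.** *As $n\to\infty$, every vertex of $P_I^{(3,2)}$ is adjacent to a fraction $1-o(1)$ of the vertices.*

*Proof.* Let $I(Z)$ be the number of $2\times2$ subsquares of $Z$. A non-trivial component with all sides at most two consists of a $2\times2$ subsquare of $X$ and the opposite subsquare in $\gamma Z$. The expected number of these is $4I(X)I(Z)/(n(n-1))^3$. Since $I(X)\le n^2(n-1)/4$, Proposition 4.1 gives
$$\delta(X,Z)\le\frac{I(Z)}{n(n-1)^2}+O(1/n).$$
By [10], a fraction $1-o(1)$ of all Latin squares have $I(Z)=(1/4+o(1))n^2$. □

## 5 The Latin hypercube polytopes

Throughout this section $k=s+1\ge3$, except in the final theorem. If $c\in X$ is non-trivial, its two neighbours in any line are distinct. So Lemma 2.3 applies to all the cycles through $c$.

### 5.1 Large order

**Theorem 5.1.** *For fixed $s\ge2$ and $k=s+1$, any two solutions satisfy $\delta(X,Z)\le2^{-s}+O_s(1/n)$.*

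*Proof.* Given the permutations outside $J$, a plane $(J,u)$ contains two Latin squares, one of them under a random isotopy. Apply Proposition 4.1 with $C=s$. With probability $1-O(1/n)$, (a) and (b) hold in every plane. Assume that they do.

Every line then has a cycle longer than $g$, and all such cycles in one plane belong to the same component. Any two lines are joined by a sequence of lines in which consecutive ones share a plane. So all cycles longer than $g$ belong to one component $A_0$.

A tuple $c$ in any other non-trivial component lies, within each plane through it, in a component of size at most $g$. By Lemma 2.2 and (2.1), the number of non-trivial components other than $A_0$ is at most the sum of
$$\prod_{j=1}^s\ell_{\{j,k\}}(c)^{-1}$$
over the non-trivial $c$ with this property. We bound the unconditional expectation of this sum.

Given $\gamma^{-1}c\notin Z$ and $\gamma_k$, the $s$ lengths are independent and uniform on $\{2,\dots,n\}$. The terms in which all lengths equal two therefore contribute at most
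$$n^s(2(n-1))^{-s}=2^{-s}+O(1/n).$$

Suppose instead that $\ell_{\{j,k\}}(c)\ge3$ for some $j$. Choose another $j'\le s$. The required event in the plane with $J=\{j,j',k\}$ has probability $O(n^{-3})$, by Proposition 4.1. Each of the other $s-2$ lengths is at most $g$ with conditional probability $O(1/n)$. These terms contribute $O(n^s\cdot n^{-3}\cdot n^{2-s})=O(1/n)$. □

To obtain a threshold independent of $s$, we choose the intermediate solution specially. Kwan, Sah, Sawhney and Simkin [11] proved the following. *For every $G$ and all large $n$, there is a Latin square of order $n$ in which, for $4\le j\le G$, no set of $j$ rows, columns and symbols in total spans $j-2$ or more triples.*

**Theorem 5.2.** *There is an absolute constant $n_0$ such that $P_I^{(s+1,s)}$ has diameter at most two for all $s\ge2$ and $n\ge n_0$.*

*Proof.* By Theorem 5.1, we may assume $k\ge80$. Take $g$ from Proposition 4.1 with $C=31$, and let $Q$ be a Latin square as above with $G=g+2$.

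For any Latin square $X'$, every non-trivial component of $\Gamma(X',\gamma Q)$ has size greater than $g$. This follows from the usual surface construction for Latin trades (see [6]). A component of size $v$ is a connected cubic graph with $2v$ vertices, and each edge lies in two line cycles. Attaching a disc to every line cycle gives a closed surface. By Euler's formula there are at most $v+2$ line cycles. Hence the $v$ triples of $Q$ in the component use between $6$ and $v+2$ rows, columns and symbols, which forces $v>g$.

Call a plane *good* if its graph has exactly one non-trivial component and this component meets every line of the plane. By Proposition 4.1, a plane carrying any Latin square and a random isotope of $Q$ is good with probability at least $1-n^{-31}$.

Put $m=\lfloor k/2\rfloor$ and $B_t=\{2t-1,2t\}$. Let $Q_1,\dots,Q_m$ be independent random isotopes of $Q$, regarded as binary operations on $[n]$. Define the solution
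$$W=\Big\{c:\ \sum_{t=1}^mQ_t(c_{2t-1},c_{2t})+(k-2m)c_k\equiv0\pmod n\Big\}.$$
It suffices to show that any given solution $X$ is equal or adjacent to $W$ with probability greater than $1/2$.

Fix a tuple $u$ and a coordinate $i$. For $i\notin B_t$, the solution $W$ meets the plane $(B_t\cup\{i\},u)$ in a uniform isotope of $Q$, conditionally on all the other squares. Condition on all the values $Q_t(u_{2t-1},u_{2t})$, and on the whole square whose block contains $i$, if there is one. These planes are now independent, and each fails to be good with probability at most $n^{-30}$.

The probability that at least $m/10$ of them fail, for some $u$ and $i$, is at most $kn^k2^mn^{-3m}<1/2$. So, with probability greater than $1/2$, the following holds:

> For every $u$ and $i$, all but at most $m/8$ indices $t$ have $i\notin B_t$ and a good plane $(B_t\cup\{i\},u)$.

Assume this. Say that a component of $\Gamma(X,W)$ *owns* a line if it is the only non-trivial component meeting it. All the lines of a good plane have a common owner. This has two consequences.

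- The component of a non-trivial tuple $c$ owns all but at most $m/8$ of the lines $(B_t,c)$.
- If one entry of $u$ is changed, the number of lines $(B_t,u)$ owned by a given component falls by at most $m/8$.

Every $u$ is within Hamming distance two of a non-trivial tuple, since some line $(B_t,u)$ lies in a good plane. So there is a unique component $A(u)$ that owns at least $5m/8$ of the lines $(B_t,u)$.

If $u$ and $v$ differ in one entry, then $A(u)$ owns at least $m/2$ of the lines $(B_t,v)$, and so $A(u)=A(v)$. Thus $A(u)$ does not depend on $u$. Every non-trivial $c\in X$ belongs to $A(c)$, so there is only one non-trivial component. □

### 5.2 Fixed order

**Theorem 5.3.** *For fixed $n$ and $k=s+1$, we have $\delta(X,Z)\to0$ as $k\to\infty$, uniformly in $X$ and $Z$.*

*Proof.* For $n=2$ there are just two solutions. Let $n\ge3$ and $\tau=\lceil\sqrt k\,\rceil$. Implied constants may depend on $n$.

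*Step 1: non-trivial components are large.* Within each non-trivial component, run the selection process of Lemma 2.2 in the following order. At step $t$, let $p_t$ be a coordinate, not yet fixed, that has the fewest possible values, and let $S_t$ be the set of these values. Keep $p_t=p_{t-1}$, and hence $S_t=S_{t-1}$, unless this minimum has decreased. Then select the entry in coordinate $j_t$, the first unfixed coordinate other than $p_t$.

The *weight* of a tuple $c$ is its probability of being selected, and its *record* is the resulting sequence $(p_t,S_t)_{t\le s}$. The weight is at most $\prod_t|S_t|^{-1}$. The record determines $j_1,\dots,j_s$. It changes at most $n$ times, so there are $k^{O(1)}$ possible records.

If $c$ has a given record, then for every $t$ its cycle in the line $(\{j_t,p_t\},c)$ has all its $p_t$-th entries in $S_t$. In particular, $|S_t|\ge2$. Condition on $\gamma^{-1}c\notin Z$. Expose the permutation of the coordinate that is never fixed, followed by $\gamma_{j_s},\dots,\gamma_{j_1}$. Then $\gamma_{p_t}$ is exposed before $\gamma_{j_t}$. By Lemma 2.3(3), all the cycle conditions hold with probability at most $\prod_t(n-|S_t|+1)^{-1}$.

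Summing over the $n^s$ tuples of $X$, the expected total weight of the tuples with this record is at most
$$\prod_{t=1}^s\frac n{|S_t|\,(n-|S_t|+1)}.$$
A factor equals $1$ when $|S_t|=n$, and is at most $3/4$ otherwise. So the tuples having $|S_t|<n$ at $\tau$ or more steps have expected total weight at most $k^{O(1)}(3/4)^\tau=o(1)$.

Every other tuple has weight at most $n^{\tau-s}$, and each component has total weight one. Hence, with probability $1-o(1)$, every non-trivial component has size at least $n^{s-\tau}/2$.

*Step 2: local connections.* For any tuple $u$, let $u^i$ be the member of $X$ that agrees with $u$ outside coordinate $i$. We claim that each of the following events has probability at most $\eta=(1-1/n)^{k-2}$.

(E1) For given $u$ and $i\ne i'$, the tuples $u^i$ and $u^{i'}$ lie in different non-trivial components.

(E2) For given $u$ and $v$ differing only in coordinate $i$, neither lies in $X\cap\gamma Z$, and there is no $j$ for which $u^j$ and $v^j$ lie in the same non-trivial component.

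Event (E1) is impossible if $u\in X\cup\gamma Z$. Otherwise, condition on $\gamma^{-1}u$, $\gamma_i$ and $\gamma_{i'}$. These determine whether $u^i$ and $u^{i'}$ are non-trivial, and we may assume that both are.

For any other coordinate $j$, apply Lemma 2.3 in the line $(\{i,j\},u)$, with $a=u^i$. We have $u^j\ne a$ because $u\notin X$, and $u^j\ne\pi(a)$ because $u\notin\gamma Z$. So $u^j$ lies on the cycle of $u^i$ with probability $1/2$. The same is true with $i'$ in place of $i$.

Both events fail when $u^j$ is trivial, which has probability $1/(n-1)$. They therefore occur together with probability at least $1/(n-1)$. The trials for different $j$ are independent, which proves the bound for (E1).

For (E2), condition on $\gamma^{-1}u$ and $\gamma_i$. For $j\ne i$, the line $(\{i,j\},u)$ contains the distinct tuples $u^j$ and $v^j$. If $u^i$ is non-trivial, this line is a single cycle with probability $1/(n-1)$. If $u^i$ is trivial, it differs from $u$ and $v$, and hence from $u^j$ and $v^j$. The other $n-1$ tuples then form a single cycle with probability $1/(n-1)$. Independence over $j$ gives the bound.

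*Step 3: completion.* Any two distinct $c,d\in X$ are joined by a path of at most $2k$ single-entry changes whose interior avoids $X$. To construct it, correct coordinates $1,\dots,k-1$ in order. Whenever a correction would enter $X$, first alter the last entry while staying outside $X$; this is possible because $n\ge3$. Finally, correct the last entry.

If $c$ and $d$ lie in different non-trivial components, then (E1) or (E2) occurs somewhere along this fixed path. The expected number of such pairs $(c,d)$ is therefore $O(k^3\eta\,n^{2s})$. Two components of the size found in Step 1 would give at least $n^{2s-2\tau}/4$ such pairs. By Markov's inequality, this has probability $O(k^3\eta\,n^{2\tau})=o(1)$. □

We can now collect the results for all $k$ and $s$.

**Theorem 5.4.** *A non-empty $P_I^{(k,s)}$ has diameter at most two if $k\ge s+2$ or $s=1$. The same holds for all but finitely many pairs $(k,n)$ with $k=s+1\ge3$. In all these cases, the diameter is exactly two when $n\ge4$.*

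*Proof.* Corollary 3.3 covers $k\ge s+2$, and [4] covers $(k,s)=(2,1)$. For $k=s+1\ge3$, Theorem 5.2 covers $n\ge n_0$. For each smaller $n$, Theorem 5.3 covers all sufficiently large $k$.

Let $n\ge4$, and let $x$ be a vertex. Let $\phi$ and $\psi$ be the interchanges $1\leftrightarrow2$ and $3\leftrightarrow4$ in the first coordinate. Then
$$x+\phi\psi x=\phi x+\psi x,$$
and these four vertices are distinct. So $x$ and $\phi\psi x$ are not adjacent. □

## 6 Concluding remarks

For $k\ge s+2$, the proof needs no classification or construction of solutions. Any isotopy class contains a vertex within distance one of any two prescribed vertices. The result therefore applies to polytopes such as that of three MOLS of order ten, if they are non-empty.

The finitely many cases omitted from Theorem 5.4 all concern Latin squares or Latin hypercubes. We have not settled them, and our argument gives no explicit list of them. We know of no assignment polytope with diameter greater than two.
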